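\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Sat}{\mathsf{SAT}}
\newcommand{\Quad}{\mathsf{QUAD}}
\newcommand{\ov}{\overline}

\title{Three Integer Sums Make Array Logic with Cardinalities
and Shared Variables Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that combinatory array logic with cardinality constraints and shared
variables is undecidable with three sums of integer-valued arrays and decidable
with one. For arrays of natural numbers, it is undecidable with four sums and
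decidable with two. Cardinality terms are not counted as sums, and one case
remains open for each element sort. The lower bounds rest on a result of
independent interest: Hilbert's tenth problem is undecidable for systems of
three quadratic equations.
\end{abstract}

\section{Introduction}

Verification conditions often speak about totals, such as the balance of a
ledger or the load of a group of machines. To discharge them, a satisfiability
modulo theories (SMT) solver needs a theory of arrays in which elements can be
added up. A natural starting point is combinatory array logic \cite{dMB09},
which constrains arrays pointwise. It stays in $\NP$ when one can also count the
positions that satisfy a formula \cite{RK22}, and the formulas under the counting
operator may share integer variables with the rest of the input
\cite[Theorem~3]{AGP16}.

Raya \cite{Raya23} added sums to this logic and obtained an $\NP$ procedure
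based on linear arithmetic with stars \cite{PK08}. The procedure forbids shared
variables, and \cite[Corollary~6]{Raya23} shows that admitting them makes the
logic undecidable. The reason is that $y$ copies of a shared variable $x$ add up
to $xy$, so that a Diophantine equation can be written with one sum for each of
its multiplications. A specification, however, may mention only one or two totals.
This suggests asking how many sums the logic can afford if the shared variables
are kept.

Earlier work does not settle this question. Herrmann and R\"ummer \cite{HR25}
study fragments with sums that lie between the extensional theory of arrays and
combinatory array logic. Elad et al.\ \cite{ERIKS21} prove undecidability for
several summed functions and decidability for a restricted fragment with one, but
their logic has quantifiers over indices. Applying the reduction of \cite{Raya23}
to a universal Diophantine equation \cite{Jones82} shows that some fixed number of
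sums is undecidable, namely the number of multiplications in that equation. We
know of no better bound in the literature.

We determine the answer up to one case for each element sort. Arbitrarily many
cardinality terms and shared variables are allowed throughout.
\begin{center}
\begin{tabular}{lccc}
\toprule
Array elements & Decidable & Open & Undecidable\\
\midrule
integers & at most $1$ sum & $2$ sums & $3$ or more sums\\
natural numbers & at most $2$ sums & $3$ sums & $4$ or more sums\\
\bottomrule
\end{tabular}
\end{center}
Our method is to show that $d$ integer sums are exactly as hard as $d$ quadratic
equations. One such equation is decidable over the integers \cite{Siegel72} and
over the natural numbers \cite{GS04}. Our main construction compresses any system
of quadratic equations into three, in polynomial time and with a bijection between
the integer solutions. A decision procedure for either open case would decide
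whether an intersection of two quadrics has a rational point.

\section{Diophantine problems}

We first fix some terminology and state the results that we take from the
literature.

A \textbf{quadratic polynomial} has integer coefficients and degree at most two.
It is \textbf{positive} if its monomials of degree two have nonnegative
coefficients; its other coefficients are arbitrary. The problem $\Quad(d)$ asks
whether $d$ given quadratic polynomials, in any number of unknowns, have a common
zero in the natural numbers $\N=\{0,1,\ldots\}$.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see \cite{Mat93}]
\label{thm:dprm}
For every recursively enumerable set $E\subseteq\N$ there is a finite system of
quadratic equations such that $E$ is the set of values of the first unknown in
its solutions over $\N$.
\end{theorem}

This follows from the usual statement by Skolem's device of naming each product
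with a new unknown.

\begin{theorem}[Grunewald and Segal \cite{GS04}]\label{thm:gs}
$\Quad(1)$ is decidable.
\end{theorem}

A \textbf{Presburger formula} is a first-order formula over $(\Z,0,1,+,\le)$. It
is effectively equivalent to a Boolean combination of linear inequalities and
congruences. The set that it defines is effectively a finite union of
\textbf{linear sets} $\{b+t_1p_1+\cdots+t_qp_q\mid t_1,\ldots,t_q\in\N\}$, where
$b$ and the $p_i$ are integer vectors \cite{GS66}. As a result, Presburger side
conditions cost no additional equations.

\begin{lemma}\label{lem:side}
Given $d$ quadratic polynomials and a Presburger formula $\Theta$, one can compute
finitely many instances of $\Quad(d)$ such that the polynomials have a common
integer zero satisfying $\Theta$ if and only if some instance is solvable. If the
polynomials are positive, and $\Theta$ implies that every unknown occurring in a
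monomial of degree two is nonnegative, then the instances consist of positive
polynomials.
\end{lemma}

\begin{proof}
For each linear set of $\Theta$, substitute $b+\sum_i t_ip_i$ for the unknowns. An
unknown that is nonnegative throughout the linear set is replaced by an affine
form with nonnegative coefficients.
\end{proof}

\section{Array theories}

We use the language of \cite[Corollary~6]{Raya23}, except that some arrays may be
left out of the summation. This makes the decidability results more general. The
lower bounds do not use such arrays.

\begin{definition}\label{def:logic}
Let $D$ be $\Z$ or $\N$, and let $I=\N$. A formula with $d$ sums over $D$ has the
form
\begin{equation}\label{eq:logic}
\begin{split}
F(S_1,\ldots,S_k,\ov\sigma,\ov f)
&\land\bigwedge_{i=1}^k S_i=\{n\in I\mid\varphi_i(\ov c(n),\ov f)\}\\
&\land\ \ov\sigma=\sum\llparenthesis\,(c_1(n),\ldots,c_d(n))\mid
\varphi_0(\ov c(n),\ov f)\,\rrparenthesis .
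\end{split}
\end{equation}
Here $\ov c=(c_1,\ldots,c_m)$ is a tuple of $m\ge d$ arrays from $I$ to $D$, the
shared variables $\ov f$ range over $\Z$, and $\varphi_0,\ldots,\varphi_k$ are
Presburger formulas. The formula $F$ is a Boolean combination of inclusions
between Boolean set expressions and of linear inequalities in $\ov\sigma$, $\ov f$
and the cardinalities of Boolean set expressions.
\end{definition}

The sum has one addend for each index that satisfies $\varphi_0$. In a
\textbf{model}, only finitely many addends are nonzero, and every set whose
cardinality occurs in $F$ is finite. We write $\Sat_D(d)$ for the satisfiability
problem of formulas with at most $d$ sums over $D$.

A cardinality can be rewritten as the sum of an array of zeros and ones, as is
done in \cite{Raya23}. We keep cardinalities in the base logic, so that $d$
counts only the sums that are added to it.

\begin{theorem}\label{thm:main}
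The following statements hold.
\begin{enumerate}
\item $\Sat_\Z(3)$ and $\Sat_\N(4)$ are undecidable. This remains so if all arrays
are summed and every atom of $\varphi_0,\ldots,\varphi_k$ is an equality between
an array element and a shared variable.
\item $\Sat_\Z(1)$ and $\Sat_\N(2)$ are decidable.
\item For every $d\ge1$, the problems $\Sat_\Z(d)$ and $\Quad(d)$ are Turing
equivalent, and $\Quad(d)$ reduces to $\Sat_\N(d+1)$.
\end{enumerate}
\end{theorem}

\section{Lower Bound}

The reduction has two steps. The first concerns equations only, and the second
turns each equation into a sum.

\medskip
\textbf{Compression to Three Equations.}
If $H$ is a positive definite quadratic form, then the real zero set of the form
$H(x)-ab$ contains no plane through the origin. Hence two zeros whose sum is again
a zero must be proportional. In this way three equations can say that two
arbitrarily long vectors differ by a scalar factor $\lambda$. We let the second
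vector be a shift of the first, which produces the vectors
$w,\lambda w,\lambda^2w,\ldots$ We are still free to choose $H$, $a$ and $b$. We
choose them so that the first equation both makes $\lambda$ large and lists the
given polynomials as digits in base $\lambda$, as in Kronecker substitution.

\begin{theorem}[Three quadratic equations]\label{thm:three}
Given quadratic polynomials $p_1,\ldots,p_r$ in $w_1,\ldots,w_\ell$, one can
compute in polynomial time three quadratic equations in $w_1,\ldots,w_\ell$ and
further unknowns with the following property. Projection to $(w_1,\ldots,w_\ell)$
is a bijection from their solutions over $\Z$ to the common zeros of
$p_1,\ldots,p_r$ over $\Z$. The same holds with $\N$ in place of $\Z$.
\end{theorem}

\begin{proof}
Adding the zero polynomial if necessary, we assume that $r$ is odd. Put
$w=(1,w_1,\ldots,w_\ell)$ and choose integer matrices $A_j$ with
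$p_j=w^{\top}A_jw$. Let $\alpha\ge1$ be an integer that bounds, for each $j$, the
sum of the absolute values of the entries of $A_j$. Then
$|u^{\top}A_jv|\le\alpha|u||v|$ for all real vectors $u,v$, where $|\cdot|$ is the
Euclidean norm. Put $M=2\alpha+1$ and define a quadratic form in $r+1$ vectors of
length $\ell+1$ by
\[
H(u_0,\ldots,u_r)=M\sum_{j=0}^r|u_j|^2+\sum_{j=1}^r u_{j-1}^{\top}A_ju_j .
\]
Since $2|u||v|\le|u|^2+|v|^2$, we have
\begin{equation}\label{eq:definite}
H(u_0,\ldots,u_r)\ge(\alpha+1)\sum_{j=0}^r|u_j|^2 .
\end{equation}
In particular, $H$ is positive definite.

The further unknowns are vectors $y_1,\ldots,y_{r+1}$ of length $\ell+1$ and two
scalars $a',b'$. Put $y_0=w$ and let $e_j$ be the first coordinate of $y_j$, so
that $e_0=1$. We use the abbreviations
\begin{align*}
x&=(y_0,\ldots,y_r), & a&=e_0+e_{r+1},\\
z&=(y_1,\ldots,y_{r+1}), & b&=e_1+e_3+\cdots+e_r .
\end{align*}
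The three equations are
\begin{equation}\label{eq:three}
H(x)=ab,\qquad H(z)=a'b',\qquad H(x+z)=(a+a')(b+b').
\end{equation}
They are quadratic and can be written down in polynomial time.

Both directions use the following computation. Suppose that $y_j=\lambda^jw$ for
$0\le j\le r+1$, and put
\[
G=\sum_{j=0}^r\lambda^{2j},\qquad R=\sum_{j=1}^r p_j(w)\,\lambda^{2j-1}.
\]
Then $e_j=\lambda^j$, and because $r$ is odd,
\begin{equation}\label{eq:values}
H(x)=M|w|^2G+R,\qquad
ab=(1+\lambda^{r+1})(\lambda+\lambda^3+\cdots+\lambda^r)=\lambda G .
\end{equation}

\noindent$\Leftarrow)$ Suppose that all $p_j(w)$ vanish. Define
\begin{equation}\label{eq:witness}
\lambda=M|w|^2,\qquad y_j=\lambda^jw,\qquad a'=\lambda a,\qquad b'=\lambda b .
\end{equation}
Then $R=0$, so (\ref{eq:values}) gives $H(x)=ab$. Since $z=\lambda x$, the other
two equations are this one multiplied by $\lambda^2$ and by $(1+\lambda)^2$. If
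$w$ is nonnegative, then so are all values in (\ref{eq:witness}).

\smallskip
\noindent$\Rightarrow)$ Take an integer solution of (\ref{eq:three}). We show that
all $p_j(w)$ vanish and that the solution is the one in (\ref{eq:witness}). Every
quadratic form $Q$ satisfies
\begin{equation}\label{eq:identity}
Q(v-Tu)=T(T+1)\,Q(u)+(T+1)\,Q(v)-T\,Q(u+v)
\end{equation}
for all real $T$. Applying this to $H$ and to the form $(a,b)\mapsto ab$, we
obtain from (\ref{eq:three}) that
\begin{equation}\label{eq:factor}
H(z-Tx)=(a'-Ta)(b'-Tb).
\end{equation}
Since $e_0=1$, we have $x\ne0$ and so $ab=H(x)>0$. Put $\lambda=a'/a$. Then
$H(z-\lambda x)=0$, and therefore $z=\lambda x$. This says that
$y_{j+1}=\lambda y_j$ for $0\le j\le r$. Thus $y_j=\lambda^jw$, and $\lambda=e_1$
is an integer. Equation~(\ref{eq:factor}) now reads
$(\lambda-T)^2ab=(\lambda-T)\,a\,(b'-Tb)$, so $b'=\lambda b$.

By (\ref{eq:values}) and (\ref{eq:definite}), we have
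$\lambda G=H(x)\ge(\alpha+1)|w|^2G$. Since $G\ge1$ and $|w|\ge1$, it follows that
\[
\lambda>\alpha|w|^2\ge|p_j(w)|\qquad\text{for }1\le j\le r.
\]
Hence $|R|\le\sum_{j=1}^r\lambda^{2j}<G$. On the other hand, (\ref{eq:values})
shows that $R=(\lambda-M|w|^2)G$ is a multiple of $G$. So $R=0$ and
$\lambda=M|w|^2$. Finally, suppose that $j$ is the least index with
$p_j(w)\neq0$. Then $R=0$ implies that $\lambda$ divides $p_j(w)$, which
contradicts $|p_j(w)|<\lambda$.
\end{proof}

\begin{corollary}\label{cor:h10}
The solvability of three quadratic equations is undecidable, both over $\N$ and
over $\Z$. So is the solvability over $\Z$ of three quadratic inequalities
together with two linear inequalities.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:dprm} and~\ref{thm:three}. Over $\Z$, first add
equations that make each unknown of the given system a sum of four squares.

For inequalities, require that $a\ge1$, that $a'\ge1$, and that
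\[
\delta_1=ab-H(x),\quad \delta_2=a'b'-H(z),\quad \delta_3=H(x+z)-(a+a')(b+b')
\]
are nonnegative. By (\ref{eq:witness}), every integer solution of (\ref{eq:three})
satisfies these constraints. Conversely, suppose that they hold and put
$\lambda=a'/a>0$. Then (\ref{eq:identity}) gives
\[
0\le H(z-\lambda x)=-\lambda(\lambda+1)\delta_1-(\lambda+1)\delta_2-\lambda\delta_3 .
\]
So all $\delta_i$ vanish and (\ref{eq:three}) holds.
\end{proof}

The second statement sharpens Jeroslow's theorem that quadratically constrained
integer programming is undecidable \cite{Jer73}. With one quadratic inequality and
any number of linear ones, the problem is in $\NP$ \cite{DDM17}.

\medskip
\textbf{Encoding of the Equations as Sums.}
As in \cite[Corollary~6]{Raya23}, we obtain a product by repeating a shared value.
We store all products of an equation in the same array. The repeated values are
tagged with distinct residues so that they can be counted separately.

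\begin{proposition}\label{prop:encode}
Let $d\ge1$ and let $P$ be a $d$-tuple of quadratic polynomials in
$\ov t=(t_1,\ldots,t_q)$. One can compute a formula with $d$ sums over $\Z$, and a
formula with $d+1$ sums over $\N$, in whose models the shared variables $\ov t$
take exactly the values in $\{\ov t\in\N^q\mid P(\ov t)=0\}$. Both formulas obey
the restrictions in Theorem~\ref{thm:main}(1).
\end{proposition}

\begin{proof}
Put $t_{q+1}=1$ and write $P(\ov t)=\sum_{i=1}^{q+1}t_i\,v_i(\ov t)$, where each
$v_i$ is a $d$-tuple of affine forms with integer coefficients. Let
$\varepsilon=(1,0,\ldots,0)\in\Z^d$. For $1\le i\le q+1$, introduce a $d$-tuple
$\ov f_i$ of shared variables and let $\varphi_i$ be $\ov c(n)=\ov f_i$. Let
$\varphi_0$ be the disjunction of these formulas, and let $F$ be
\[
\bigwedge_{i=1}^{q+1}\Big(\ov f_i=(q+2)\,v_i(\ov t)+i\varepsilon\ \land\ |S_i|=t_i\Big)
\ \land\ \ov\sigma=\sum_{i=1}^{q+1}i\,t_i\,\varepsilon .
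\]
The first coordinate of $\ov f_i$ is congruent to $i$ modulo $q+2$. So the
$\ov f_i$ are nonzero and pairwise distinct, and the sets $S_i$ are disjoint. In a
model, $\ov t$ is nonnegative and
\[
\ov\sigma=\sum_i t_i\ov f_i=(q+2)P(\ov t)+\sum_i i\,t_i\,\varepsilon ,
\]
whence $P(\ov t)=0$. Conversely, a zero $\ov t\in\N^q$ yields a model in which
$t_i$ positions hold $\ov f_i$, for each $i$, and all other positions hold zero.

Over $\N$, use $d+1$ arrays and let $\varphi_i$ be $\ov c(n)=\ov g_i$, for new
$(d+1)$-tuples $\ov g_i$ of shared variables. Let
\[
\Delta(u_1,\ldots,u_{d+1})=(u_1-u_{d+1},\ldots,u_d-u_{d+1}).
\]
In $F$, replace $\ov f_i$ by $\Delta(\ov g_i)$ and $\ov\sigma$ by
$\Delta(\ov\sigma)$. The same argument applies, because $\Delta$ is linear and
maps $\N^{d+1}$ onto $\Z^d$.
\end{proof}

Corollary~\ref{cor:h10} and Proposition~\ref{prop:encode} prove
Theorem~\ref{thm:main}(1). Since both steps preserve the original unknowns, they
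also show that every recursively enumerable subset of $\N$ is the set of values of
a shared variable in the models of one fixed formula with three sums over $\Z$.
Undecidability therefore holds already for some fixed number of cardinality terms
and shared variables.

\section{Decision Procedure}

We now translate in the opposite direction, from formulas to equations. The
procedure has three steps, whose proofs are in the appendix.

\medskip
\textbf{Bounding the Number of Values.}
The sets defined by the $\varphi_i$ move with the shared variables, so we cannot
compute their generators in advance as in \cite{Raya23}. We use instead a parity
argument of Eisenbrand and Shmonin \cite{ES06}, which gives a bound that does not
depend on the values of $\ov f$.

\begin{lemma}[Few values]\label{lem:few}
From Formula~\ref{eq:logic} one can compute a number $B$ such that, if the formula
is satisfiable, then it has a model in which $\ov c(n)$ takes at most $B$ distinct
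values.
\end{lemma}

\textbf{Elimination of the Arrays.}
We introduce unknowns for these values and for their multiplicities. The
cardinalities become linear terms, and each sum becomes one quadratic equation.

\begin{proposition}[Array elimination]\label{prop:elim}
From a formula with $d$ sums over $D$ one can compute finitely many instances of
$\Quad(d)$ such that the formula is satisfiable if and only if some instance is
solvable. If $D=\N$, the instances consist of positive polynomials.
\end{proposition}

Together with Proposition~\ref{prop:encode}, this proves
Theorem~\ref{thm:main}(3). Together with Theorem~\ref{thm:gs}, it shows that
$\Sat_\Z(1)$ is decidable.

\medskip
\textbf{Elimination of the Second Equation.}
Over the natural numbers, the quadratic terms cannot cancel. When the unknowns in
them are large, they must be balanced by an unknown that occurs only linearly.
This lets us reduce two equations to one.

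\begin{proposition}\label{prop:positive}
It is decidable whether two positive quadratic polynomials have a common zero
over $\N$.
\end{proposition}

Hence $\Sat_\N(2)$ is decidable, which completes the proof of
Theorem~\ref{thm:main}.

\section{Conclusion}

The ban on shared variables in \cite{Raya23} can be lifted, without losing
decidability, for one sum of integers or two sums of natural numbers. In the
presence of cardinality constraints, it cannot be lifted for three sums of
integers or four sums of natural numbers. We claim no complexity bound for the
decidable cases.

We leave $\Sat_\Z(2)$ and $\Sat_\N(3)$ open. By Theorem~\ref{thm:main}(3) and
Lemma~\ref{lem:side}, an algorithm for either would decide whether two quadratic
forms have a common nonzero integer zero. In four variables, this includes the
existence of rational points on genus one curves of degree four. To our knowledge,
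the available procedures for that problem are known to terminate in general only
under finiteness conjectures for Tate--Shafarevich groups \cite{Poonen02}. In the
other direction, undecidability of $\Sat_\Z(2)$ would make Hilbert's tenth problem
over $\N$ undecidable for two quadratic equations.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Bounding the number of values}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Write $\varphi_0,\ldots,\varphi_k$ as Boolean combinations of linear inequalities
and congruences, and let $p\ge1$ be a common multiple of the moduli. List these
inequalities together with $c_h(n)\ge0$ and $c_h(n)\le0$ for $1\le h\le m$, and
let $L$ be the length of the list. We show that $B=2^L(2p)^m$ suffices.

Fix a model, and with it the values of $\ov f$. The \emph{type} of a vector in
$D^m$ consists of its residue modulo $p$ and the truth values that it gives to the
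listed inequalities. There are at most $2^Lp^m$ types. The type of a vector
determines the truth values of all $\varphi_i$ and the signs of its coordinates.
We will change the arrays without changing the type at any index, so the sets
$S_i$ stay the same. We treat each type separately.

\begin{itemize}
\item Suppose that the type occurs at infinitely many indices. Then either it
falsifies $\varphi_0$ or its first $d$ coordinates are zero, since only finitely
many addends are nonzero. Give all these indices one fixed value of that type.
This preserves $\ov\sigma$.

\item Suppose that the type occurs at finitely many indices, and that two of them
hold distinct values $u,v$ that are congruent modulo $2p$. The midpoint $(u+v)/2$
is an integer vector congruent to $u$ modulo $p$. Half-spaces and their
complements are convex, so the midpoint lies in $D^m$ and has the same type.
Replace both entries by the midpoint. This preserves $\ov\sigma$ and strictly
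decreases the sum of $|\ov c(n)|^2$ over the indices of the type. So the process
stops. At that point, distinct values of the type are congruent modulo $p$ but not
modulo $2p$, and there are at most $2^m$ of them.
\end{itemize}
The resulting model has at most $2^Lp^m\cdot2^m=B$ values.
\end{proof}

\subsection{Elimination of the arrays}

\begin{proof}[Proof of Proposition~\ref{prop:elim}]
By Lemma~\ref{lem:few}, we may look for a model in which $I$ is partitioned into
at most $B$ nonempty blocks on which $\ov c$ is constant. We enumerate the
finitely many ways of choosing the number of blocks, a nonempty set of blocks that
are to be infinite, and the truth values of $\varphi_0,\ldots,\varphi_k$ on each
block.

Fix one choice. Every Boolean set expression now denotes a known union of blocks,
so every inclusion in $F$ has a known truth value. Discard the choice if a set
whose cardinality occurs in $F$ contains an infinite block. Otherwise, introduce
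unknowns $v_j=(v_{j1},\ldots,v_{jm})$ for the value on block $j$, and $\mu_j$ for
its size if it is finite. Let $\Theta$ be the Presburger formula in these
unknowns, $\ov\sigma$ and $\ov f$ which states that:
\begin{itemize}
\item every $v_j$ lies in $D^m$ and every $\mu_j$ is at least $1$;
\item every $\varphi_i(v_j,\ov f)$ has the chosen truth value;
\item $v_{j1}=\cdots=v_{jd}=0$ if block $j$ is infinite and satisfies $\varphi_0$;
\item $F$ holds when its inclusions are replaced by their truth values and its
cardinalities by the corresponding sums of the $\mu_j$.
\end{itemize}
Let $J$ be the set of finite blocks that satisfy $\varphi_0$, and consider the $d$
equations
\[
\sum_{j\in J}\mu_jv_{jh}-\sigma_h=0\qquad(1\le h\le d).
\]
A model that agrees with the choice gives a solution of these equations satisfying
$\Theta$. Conversely, given such a solution, partition $I$ into blocks of the
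prescribed sizes. This is possible because at least one block is infinite. Storing
$v_j$ on block $j$ gives a model, whether or not the $v_j$ are distinct.

Now apply Lemma~\ref{lem:side}. The polynomials above are positive, and if $D=\N$
then $\Theta$ makes all $\mu_j$ and $v_{jh}$ nonnegative.
\end{proof}

\subsection{Decidability of two positive equations}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
We use recursion on the number of unknowns. Substituting a natural number for an
unknown preserves positivity. Hence, for any number $C$ that we have computed,
finitely many recursive calls decide whether there is a solution with some
coordinate below $C$.

Let $y$ be the tuple of unknowns that occur in a monomial of degree two of either
polynomial, and let $s_1,\ldots,s_q$ be the others. If $y$ is empty, the system is
linear and we decide it directly. Otherwise, write it as
\[
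P(y)=s_1v_1+\cdots+s_qv_q ,
\]
where $P$ is a pair of positive quadratic polynomials and $v_i\in\Z^2$.

Suppose first that the $v_i$ are linearly dependent. Compute an integer relation
$\sum_i\kappa_iv_i=0$ with some $\kappa_i>0$. In any solution, we can subtract
$(\kappa_1,\ldots,\kappa_q)$ from $(s_1,\ldots,s_q)$ until $s_i<\kappa_i$ for some
$i$. So the recursion with $C=\max_i\kappa_i$ decides the system.

Suppose now that the $v_i$ are independent, so that $q\le2$. Extend them by
integer vectors to a basis $v_1,v_2$ of $\Q^2$, and write
\[
P(y)=\rho_1(y)\,v_1+\rho_2(y)\,v_2 ,
\]
where $\rho_1,\rho_2$ are rational polynomials of degree at most two. A tuple $y$
of natural numbers extends to a solution if and only if $\rho_i(y)\in\N$ for
$i\le q$ and $\rho_i(y)=0$ for $i>q$. We call such a tuple \emph{good}.

Let $N\ge1$ be a common denominator of the coefficients of $\rho_1$ and $\rho_2$.
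Whether $\rho_i(y)$ is an integer depends only on $y$ modulo $N$. Write $y^-$ for
$y$ with its first coordinate decreased by $N$, write $\|y\|$ for the largest
coordinate of $y$, and put $\pi(u_1,u_2)=u_1+u_2$. The differences
$\rho_i(y)-\rho_i(y^-)$ are affine in $y$. So we can compute an integer $K\ge1$
such that, for every nonzero tuple $y$ of natural numbers, these two differences
and the affine part of $\pi(P(y))$ have absolute value at most $K\|y\|$. Put
\[
C=N+K\big(1+|\pi(v_1)|+|\pi(v_2)|\big),
\]
and call $y$ \emph{large} if all its coordinates are at least $C$.

Let $y$ be large. Its largest coordinate occurs in a monomial of degree two of
$\pi(P)$ with coefficient at least $1$, and no monomial of degree two has a
negative coefficient. Therefore
\begin{equation}\label{eq:large}
\begin{split}
\rho_1(y)\pi(v_1)+\rho_2(y)\pi(v_2)=\pi(P(y))&\ge(C-K)\|y\|\\
&>K\|y\|\big(|\pi(v_1)|+|\pi(v_2)|\big).
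\end{split}
\end{equation}
For large $y$ and $\{h,i\}=\{1,2\}$, it follows that
\begin{equation}\label{eq:sign}
0\le\rho_i(y)\le K\|y\|\quad\text{implies}\quad\rho_h(y)\,\pi(v_h)>0 .
\end{equation}

Run the recursion with $C$, and accept if it finds a solution. Otherwise, every
good tuple is large. If $q=0$, then (\ref{eq:large}) shows that there is none, and
we reject. If $q\ge1$, we claim that a good tuple exists if and only if the
following condition holds for some $\{h,i\}=\{1,2\}$ with $h\le q$ and
$\pi(v_h)>0$.
\begin{quote}
There are a large tuple $y$ and an integer $s$ such that $\rho_i(y)=s$,
$\rho_h(y)\in\Z$ and $0\le s\le K\|y\|$, where $s=0$ if $i>q$.
\end{quote}

\noindent$\Leftarrow)$ By (\ref{eq:sign}) we have $\rho_h(y)>0$, so $y$ is good.

\smallskip
\noindent$\Rightarrow)$ If $q=1$, take any good $y$ and put $i=2$, so that
$\rho_i(y)=0$. If $q=2$, take a good $y$ with least first coordinate. Since $y$ is
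large, $y^-$ is a tuple of natural numbers. It is not good, although $\rho_1(y^-)$
and $\rho_2(y^-)$ are integers. So $\rho_i(y^-)<0$ for some $i$, and then
$0\le\rho_i(y)\le K\|y\|$. In both cases, the other index $h$ satisfies $h\le q$
and $\rho_h(y)\in\N$. Thus (\ref{eq:sign}) gives $\pi(v_h)>0$, and the condition
holds with $s=\rho_i(y)$.

\smallskip
The condition consists of the single quadratic equation $N\rho_i(y)=Ns$ and a
Presburger formula. It is decidable by Lemma~\ref{lem:side} and
Theorem~\ref{thm:gs}.
\end{proof}

\end{document}
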